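# Discretization in Semi-Infinite Programming: The number of local solutions and their rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the local solutions of a discretized semi-infinite program near a nondegenerate Kuhn-Tucker point. Let $H$ be the Hessian of the Lagrangian with the active indices held fixed and let $S$ be the shift term, both restricted to the tangent space. On average over linear perturbations of the objective that vanish sufficiently slowly, the number of strict local minimizers of order one tends to $\det S/|\det(H+S)|$. This limit is the same for all grids with mesh-size tending to zero. It can be exponential in the dimension, and it holds at saddle points too. The formula is one case of a determinant identity, which also bounds the mean number of all local minimizers. We further show that the known error bound at a minimizer of order two can fail for arbitrary local solutions, even with $C^\infty$ data. For analytic data and under the Mangasarian Fromovitz condition we prove this bound and find the sharp rate for every even order.

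**Keywords:** Semi-infinite programming, discretization, spurious local minimizers, shift term, rate of convergence.

**Mathematics Subject Classification:** 90C34, 90C26, 90C31.

## 1 Introduction

Let $Y\subset\mathbb R^m$ be compact. For closed $Y'\subset Y$ put $F(Y')=\{x\in\mathbb R^n\mid g(x,y)\le0,\ y\in Y'\}$. The semi-infinite program

$$\text{SIP:}\quad\min f(x)\quad\text{s.t.}\quad x\in F:=F(Y)$$

is often treated by selecting a finite grid $Y_d\subset Y$, at Hausdorff distance $d$ from $Y$, and passing

$$\text{SIP}(Y_d):\quad\min f(x)\quad\text{s.t.}\quad x\in F(Y_d)$$

to a nonlinear programming code. Without convexity such a code returns some local solution $x_d$, and we have little control over which one.

Still [15] estimated the error near a strict local minimizer $\bar x$ of order $p$, that is, a point $\bar x\in F$ for which, with some $q>0$,

$$f(x)-f(\bar x)\ge q\|x-\bar x\|^p\qquad\text{for all }x\in F\text{ near }\bar x.\tag1$$

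For $p=1,2$ and under the Mangasarian Fromovitz constraint qualification (MFCQ) he obtained $\|x_d-\bar x\|=O(d^{1/p})$. For smooth data and grids that also resolve the boundary faces of $Y$ he improved this to $O(d^{2/p})$. Related estimates for global solutions are given in [14].

The proofs in [15] use the inequality $f(x_d)\le f(\bar x)$. It holds if $x_d$ is optimal in a neighborhood containing $\bar x$, but it can fail for other local solutions. For these it is known that their limits are stationary, and that the limits are local minimizers if the neighborhoods of optimality do not shrink (see [10], [11], [13]). This leaves three questions. How many local solutions are there? Which points do they approach? How fast do they converge?

The first two questions have answers which hardly depend on the grid. At a nondegenerate Kuhn-Tucker (KT) point $\bar x$ of SIP, the second order behavior on the tangent space $T$ is governed by a matrix $H+S$. Here $H$ is the Hessian of the Lagrangian with fixed active indices, and the shift term $S\succeq0$ accounts for the movement of these indices (see [9]). We add a random linear term to $f$ which tends to zero more slowly than the square root of the constraint violation. Then, for every sequence of grids with $d\to0$,

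$$\text{mean number of order one minimizers of SIP}(Y_d)\text{ near }\bar x\ \longrightarrow\ \frac{\det S_T}{|\det(H+S)_T|}.\tag2$$

So neither refining nor rearranging the grid removes these solutions. They occur whether or not $\bar x$ is a minimizer.

Suppose also that $H$ is nonsingular on the kernel of $S_T$. Then the mean number of all local minimizers stays away from zero if and only if $H$ is positive definite on this kernel. We give explicit bounds for this number and for the number of all KT points.

For the third question assume MFCQ and a constraint violation $O(d^2)$. We show that all nearby KT points of SIP$(Y_d)$ have error $O(d^{2/p})$ if $1\le p<2$. For $p\ge2$ and analytic data the error is $O(d^{1/(p-1)})$. For $p=2$ and $C^\infty$ data there is in general no rate at all.

Our proofs use Robinson's normal map [12] and the weak continuity of Jacobian determinants. The same mechanism underlies Federer's convergence theorem for curvature measures [8]. The closest results we know concern distance functions. Arnal, Cohen-Steiner and Divol [2] study the critical points of the distance from a dense sample of a generic submanifold. Edelsbrunner and Nikitenko [6] use a volume identity for general Voronoi tessellations, which corresponds to the case $B=tI$ of identity (13) for problem (3) below. The step from growth to slope in Theorem 1(c) is known for $p=2$ in finite programming [1] and for semi-algebraic functions [5].

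Section 2 contains two examples, and Section 3 treats the rate. The counting theorems are proven in Section 4. In Section 5 we dispense with the perturbation for equidistant grids on an interval.

## 2 Illustrative examples

**Example 1.** Let $x=(x_0,u)\in\mathbb R\times\mathbb R^s$ and $Y=[-1,1]^s$, and consider

$$\min\ x_0-\tfrac12\|u\|^2+\psi(u)\quad\text{s.t.}\quad y^Tu-\tfrac12\|y\|^2-x_0\le0,\quad y\in Y.\tag3$$

We eliminate $x_0$. Near $u=0$, SIP then minimizes $\psi(u)$, whereas SIP$(Y_d)$ minimizes

$$\psi(u)-\tfrac12\operatorname{dist}(u,Y_d)^2 .$$

Take $s=1$ and $Y_d=Y\cap\tau\mathbb Z$ with $1/\tau\in\mathbb N$, so that $d=\tau/2$. At a midpoint $u$ of two neighboring gridpoints the one-sided derivatives are $\psi'(u)\mp\tau/2$. If $\psi''<1$, the function is strictly concave between the midpoints. Its local minimizers are then exactly the midpoints with

$$|\psi'(u)|<\tau/2 .$$

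- For $\psi=u^2/20$ there are ten local minimizers, however small $\tau$ is. The outer ones have $f(x_d)>f(\bar x)=0$.
- For $\psi=-u^2/20$ we get the same ten points. They now converge to a *maximizer* of $\psi$.
- For $\psi=\pm\|u\|^2/20$ and the product grid in dimension $s$ there are $10^s$ local minimizers.
- For $\psi=u^p/p$ with even $p\ge4$, the point $\bar x=0$ is a strict minimizer of order $p$. The outermost local minimizers have $|u|\sim d^{1/(p-1)}$, which is much larger than $d^{2/p}$.

**Example 2.** Let $(a(y),b(y))$, $y\in Y=[-1,1]$, parametrize the polygonal line through the origin and the points $(\pm2^{-k},2^{-2k-1})$, $k\ge0$. The $k$-th segment on either side is traversed for $\frac1{k+2}\le|y|\le\frac1{k+1}$, using one fixed smooth step function that is constant near its ends. The $j$-th derivatives on this piece are $O(k^{2j}2^{-k})$, so $a,b\in C^\infty$. Consider

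$$\min\ x_0-\tfrac38u^2\quad\text{s.t.}\quad a(y)u-b(y)-x_0\le0,\quad y\in Y.$$

For $|u|\le1$ the constraint reads

$$x_0\ge\varphi(u):=\tfrac12u^2-\tfrac12\operatorname{dist}\big(|u|,\{2^{-k}\mid k\ge0\}\big)^2 .$$

The distance is at most $|u|/3$, so $\varphi(u)\ge\frac49u^2$. Feasible points therefore satisfy $f\ge\frac5{32}x_0\ge\frac5{72}u^2$, and $\bar x=0$ is a strict minimizer of order two.

At $u_k=\frac34\,2^{-k}$ the function $\varphi(u)-\frac38u^2$ has the one-sided derivatives $-2^{-k}/16$ and $7\cdot2^{-k}/16$. So $u_k$ is a strict local minimizer. By uniform convergence, for each $k$ and all small $d$, SIP$(Y_d)$ has a local solution with $2^{-k-1}\le u\le2^{-k}$. Letting $k=k(d)$ grow slowly, we obtain local solutions $x_d\to\bar x$ that converge as slowly as we like. If the grids contain $\pm1$, all hypotheses of [15, Theorem 2] hold. That theorem thus needs a further condition, such as $f(x_d)\le f(\bar x)$.

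## 3 Rate of convergence

Gradients are column vectors and are taken with respect to $x$. We write $t^+=\max\{t,0\}$, and $C$ denotes constants independent of $d$. For $x\in F(Y')$ let $N_{Y'}(x)$ be the cone of all finite sums

$$v=\sum_y\mu_y\nabla g(x,y),\qquad\mu_y\ge0,\quad y\in Y',\quad g(x,y)=0 .$$

Let SIP$(Y_d,c)$ be the discretized problem with objective $f(x)-c^Tx$. A feasible $x$ is a KT point of this problem if $c-\nabla f(x)\in N_{Y_d}(x)$. KT points of SIP are defined in the same way. Under MFCQ every local minimizer is a KT point.

**A1:** $f$ is of class $C^2$, and $g,\nabla g,D_x^2g$ are continuous on $\mathbb R^n\times Y$. The point $\bar x$ is a KT point of SIP at which MFCQ holds: some $\xi$ satisfies $\nabla g(\bar x,y)^T\xi\le-1$ for all $y$ in $Y_0(\bar x)=\{y\in Y\mid g(\bar x,y)=0\}$.

We assume A1 from now on. By compactness there is a closed ball $U$ around $\bar x$ with

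$$\nabla g(x,y)^T\xi\le-\tfrac12\qquad\text{whenever }x\in U,\ y\in Y,\ g(x,y)\ge0.\tag4$$

The grid enters our estimates only through the constraint violation

$$\varepsilon_d=\max\{g(x,y)^+\mid x\in F(Y_d)\cap U,\ y\in Y\}.$$

By continuity $\varepsilon_d\to0$. The proofs of Lemma 1 and Theorem 1 in [15] use only feasibility for the grid. They give $\varepsilon_d=O(d)$ for Lipschitz data, and $\varepsilon_d=O(d^2)$ under the smoothness and boundary assumptions of that paper.

The first lemma collects standard properties of projections onto sets of positive reach (cf. [8]), with constants independent of the grid.

**Lemma 1** *There is $\rho>0$, independent of $f$, such that for every closed $Y'\subset Y$ each $z$ with $\|z-\bar x\|<\rho$ has a unique nearest point $P_{Y'}(z)$ in $F(Y')$. On this ball the following holds.*

*(a) $x=P_{Y'}(z)$ if and only if $x\in F(Y')$, $z-x\in N_{Y'}(x)$ and $\|z-x\|<\rho$. All multipliers representing $z-x$ then satisfy $\sum\mu_y\le\frac14$ and $\|\sum\mu_yD_x^2g(x,y)\|\le\frac14$.*

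*(b) $P_{Y'}$ has Lipschitz constant $2$.*

*(c) The maps $P=P_Y$ and $P_d=P_{Y_d}$ satisfy $\|P_d(z)-P(z)\|\le\sqrt{\varepsilon_d}$.*

PROOF: Let $x\in F(Y')\cap U$ and $v=\sum\mu_y\nabla g(x,y)\in N_{Y'}(x)$. By (4), $\sum\mu_y\le2\|\xi\|\|v\|$. Choose $\rho$ smaller than half the radius of $U$ and such that $\|v\|<\rho$ implies

$$\sum\mu_y\cdot\max\Big\{1,\max_{U\times Y}\|D_x^2g\|\Big\}\le\tfrac14 .$$

For such $v$, Taylor's formula gives

$$v^T(x'-x)\le\tfrac14\Big(\max_{y\in Y'}g(x',y)^++\|x'-x\|^2\Big),\qquad x'\in U.\tag5$$

Since $\bar x\in F(Y')$, a nearest point $x$ to $z$ satisfies $\|z-x\|<\rho$ and lies in $U$. MFCQ holds there by (4), so $z-x\in N_{Y'}(x)$. Conversely, if $x$ is as in (a), then (5) yields

$$\|z-x'\|^2\ge\|z-x\|^2+\tfrac12\|x'-x\|^2,\qquad x'\in F(Y')\cap U.$$

This proves uniqueness and (a).

Adding the inequalities (5) at $x=P_{Y'}(z)$ and $x'=P_{Y'}(z')$ gives $\frac12\|x-x'\|^2\le(z-z')^T(x-x')$, hence (b). For $x=P(z)$ and $x'=P_d(z)$ the same addition gives $\frac12\|x-x'\|^2\le\frac14\varepsilon_d$, hence (c). $\square$

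In the proofs we multiply $f$ by a positive constant so that $\|\nabla f(\bar x)\|<\rho$. Put $\bar z=\bar x-\nabla f(\bar x)$ and define the normal maps

$$G(z)=\nabla f(P(z))+z-P(z),\qquad G_d(z)=\nabla f(P_d(z))+z-P_d(z).$$

They are Lipschitz continuous, and $P(\bar z)=\bar x$, $G(\bar z)=0$. By Lemma 1(a), for $x$ near $\bar x$ and small $c$,

$$x\text{ is a KT point of SIP}(Y_d,c)\iff x=P_d(z)\text{ and }G_d(z)=c\text{ for some }z.\tag6$$

In this case $z=x+c-\nabla f(x)$. By Lemma 1(c),

$$\|G_d(z)-G(z)\|\le C\sqrt{\varepsilon_d}.\tag7$$

For a symmetric matrix $A$ and a subspace $L$ with orthonormal basis matrix $E$ we write $A_L=E^TAE$ and $A_L^\dagger=EA_L^{-1}E^T$. For $L=\{0\}$ the matrix $A_L$ counts as positive definite with determinant $1$. From $\det(I+XX')=\det(I+X'X)$ we get

$$\det\big(I+(B-A)A_L^\dagger\big)=\det B_L/\det A_L.\tag8$$

The next assumption says that $\bar x$ is *nondegenerate*.

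**A2:** The following conditions hold.

($\alpha$) $Y_0(\bar x)=\{\bar y_1,\dots,\bar y_r\}$ is finite. For disjoint compact neighborhoods $Y_j$ of $\bar y_j$ in $Y$, the functions $g_j(x)=\max_{y\in Y_j}g(x,y)$ are $C^2$ near $\bar x$.

($\beta$) The vectors $\nabla g(\bar x,\bar y_j)$ are linearly independent, and the multipliers $\bar\mu_j$ are positive.

($\gamma$) The matrix $W=(H+S)_T$ is nonsingular. Here $T$ is the orthogonal complement of the vectors $\nabla g(\bar x,\bar y_j)$, and

$$\Gamma=\sum_j\bar\mu_jD_x^2g(\bar x,\bar y_j),\qquad H=D^2f(\bar x)+\Gamma,\qquad S=\sum_j\bar\mu_jD^2g_j(\bar x)-\Gamma .$$

Condition ($\alpha$) is what the usual reduction approach provides (see [9]). We have $S\succeq0$, because $g_j-g(\cdot,\bar y_j)$ has a minimum at $\bar x$. Note that $W$ need not be positive definite.

**Lemma 2** *Let A2 hold.*

*(a) $P$ and $G$ are differentiable at $\bar z$, with*

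$$DP(\bar z)=(I+\Gamma+S)_T^\dagger,\qquad\det DG(\bar z)=\frac{\det W}{\det(I+\Gamma+S)_T}\ne0 .$$

*(b) Let $d\to0$, $z\to\bar z$, $x=P_d(z)$, and let $\mu$ represent $z-x\in N_{Y_d}(x)$. Then $\sum_{y\in Y_j}\mu_y\to\bar\mu_j$ and $\sum_y\mu_yD_x^2g(x,y)\to\Gamma$.*

PROOF: (a) The matrix $I+\Gamma+S$ is positive definite. By the implicit function theorem the system

$$x+\sum_j\mu_j\nabla g_j(x)=z,\qquad g_j(x)=0,\quad j=1,\dots,r,$$

has a $C^1$ solution near $(\bar x,\bar\mu)$ for $z$ near $\bar z$. It has $x\in F$ and $\mu>0$. Moreover $\nabla g_j(x)=\nabla g(x,y)$ at any maximizer $y\in Y_j$. So $x=P(z)$ by Lemma 1(a). Differentiating the system gives $DP(\bar z)$, and (8) gives the determinant.

(b) We have $x\to\bar x$, so active gridpoints accumulate only at the $\bar y_j$. The multipliers are bounded by Lemma 1(a). By ($\beta$) the only possible limit of their sum over $Y_j$ is $\bar\mu_j$. $\square$

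**Theorem 1** *Let A1 hold. In each of the following cases there is a neighborhood $V$ of $\bar x$ such that, for small $d$, every KT point $x_d\in V$ of SIP$(Y_d)$ satisfies the stated bound.*

*(a) If A2 holds, then $\|x_d-\bar x\|\le C\varepsilon_d^{1/2}$.*

*(b) If (1) holds with $1\le p<2$, then $\|x_d-\bar x\|\le C\varepsilon_d^{1/p}$.*

*(c) If (1) holds with $p\ge2$, $f$ and $g$ are real analytic, and $Y$ is given by finitely many analytic inequalities, then $\|x_d-\bar x\|\le C\varepsilon_d^{1/(2p-2)}$.*

PROOF: (a) By Lemma 2, $\|z-\bar z\|\le C\|G(z)\|$ near $\bar z$. So by (7), for small $V$ and $c$, the point $z$ in (6) satisfies

$$\|z-\bar z\|\le C\big(\|c\|+\sqrt{\varepsilon_d}\big).\tag9$$

Take $c=0$ and use Lemma 1(b),(c).

(b) Put $R=\|x_d-\bar x\|$. We apply (5) with $Y'=Y_d$, $x=x_d$, $v=-\nabla f(x_d)$ and $x'=\bar x$. With Taylor's formula this gives

$$f(x_d)\le f(\bar x)+CR^2 .$$

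Now we argue as in [15]. By (4) the point $\hat x=x_d+2\varepsilon_d\xi$ belongs to $F$. Inserting it into (1) gives $R^p\le C(\varepsilon_d+R^2)$. For small $V$ the last term is absorbed by the left side.

(c) For small $t>0$ let

$$\omega(t)=\inf\{\|\nabla f(x)+v\|\mid x\in F,\ \|x-\bar x\|=t,\ v\in N_Y(x)\}.$$

The set is nonempty by (4). We claim that for some $c_0>0$ and all small $t$,

$$\omega(t)\ge c_0t^{p-1}.\tag{10}$$

Every $v\in N_Y(x)$ is a sum of at most $n$ terms, so all sets involved are globally subanalytic. Such families admit globally subanalytic selections, and bounded globally subanalytic functions of one variable have convergent Puiseux expansions (see [4]). Select $x(t),v(t)$ attaining the infimum up to $t^{\lceil p\rceil}$. Since $\|x(t)-\bar x\|=t$, we have $\|x'(t)\|\to1$.

If $y$ is active at $x(t)$, then $g(x(\cdot),y)$ has a maximum at $t$. Hence $v(t)^Tx'(t)=0$, and for small $t$

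$$\frac d{dt}f(x(t))=\big(\nabla f(x(t))+v(t)\big)^Tx'(t)\le2\big(\omega(t)+t^{\lceil p\rceil}\big).$$

By (1), the expansion of $f(x(t))-f(\bar x)$ begins with a term $at^\beta$, where $a>0$ and $0<\beta\le p$. Termwise differentiation proves (10).

Now write $x_d=P_d(z)$ with $G_d(z)=0$. By (10) and (7),

$$c_0\|P(z)-\bar x\|^{p-1}\le\|G(z)\|\le C\sqrt{\varepsilon_d}.$$

Lemma 1(c) completes the proof. $\square$

**Remark:** By Example 1 the exponent in (c) cannot be improved for any even $p$. By Example 2 analyticity cannot be replaced by $C^\infty$.

## 4 The number of local solutions

We make no regularity assumption on the grids. The active gradients of SIP$(Y_d)$ may well be linearly dependent, as they are in (3) on a product grid. The next lemma shows that this does no harm.

For a KT point $x$ of SIP$(Y_d,c)$ with multipliers $\mu$, let $L=L(x)$ be the orthogonal complement of all active gradients. Put

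$$\Gamma_d=\sum_y\mu_yD_x^2g(x,y),\qquad H_d=D^2f(x)+\Gamma_d .$$

**Lemma 3** *Fix the grid. For almost every $z$ with $\|z-\bar x\|<\rho$, the following holds at $x=P_d(z)$ with $c=G_d(z)$.*

*(a) $(H_d)_L$ does not depend on the multipliers, $DP_d(z)=(I+\Gamma_d)_L^\dagger$, and*

$$\det DG_d(z)=\det(H_d)_L\big/\det(I+\Gamma_d)_L.\tag{11}$$

*(b) If $(H_d)_L$ is nonsingular, then $x$ is a local minimizer of SIP$(Y_d,c)$ if and only if $(H_d)_L\succ0$. It is a strict local minimizer of order one if and only if $L=\{0\}$.*

PROOF: For $J\subset A\subset Y_d$ let $Z_{A,J}$ be the Borel set of all $z$ with the following properties. The active set at $P_d(z)$ is $A$, the gradients with index in $J$ are linearly independent, and $z-P_d(z)$ is a combination of them with positive coefficients. By Carathéodory's theorem these finitely many sets cover the ball. So almost every $z$ is a point of differentiability of $P_d$ and a density point of a set $Z_{A,J}$ containing it. Fix such a $z$, with the multipliers on $J$. Every direction is then a limit of directions from $z$ to points $z'\in Z_{A,J}$ with $z'\to z$.

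For $y\in A$ the function $g(P_d(\cdot),y)$ has a maximum at $z$. Hence $DP_d(z)$ maps into $L$.

Let $L'\supset L$ be the orthogonal complement of the gradients with index in $J$. For $z'\in Z_{A,J}$ and $x'=P_d(z')$ we have

$$z'-x'=\sum_{y\in J}\mu'_y\nabla g(x',y),$$

and $\mu'\to\mu$ as $z'\to z$ by linear independence. Subtract the same equation at $z$ and project onto $L'$. It follows that the projection of $z'-z-(I+\Gamma_d)(x'-x)$ is $o(\|z'-z\|)$. Thus $DP_d(z)=(I+\Gamma_d)_{L'}^\dagger$. This map has range $L'$, so $L'=L$. Formula (11) follows from (8).

Given $u\in L$, we can therefore find feasible points $x'=x+tu+o(t)$, for a sequence $t\downarrow0$, at which all constraints in $A$ are active. At these points the objective agrees with the Lagrangian for any choice of multipliers. So for every such choice the objective changes by

$$\tfrac12t^2u^TH_du+o(t^2).$$

This completes (a) and proves that the conditions in (b) are necessary. They are sufficient by the standard second and first order conditions for the problem with the constraints in $J$ alone. $\square$

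By the area formula [7], a Lipschitz map takes null sets, and the set where its Jacobian vanishes, to null sets. So for almost every small $c$, Lemma 3 applies to all KT points near $\bar x$, and $(H_d)_L$ is nonsingular at each of them. The number of its negative eigenvalues is called the *index* of the KT point.

**A3:** The vector $c$ is uniformly distributed in the ball $\|c\|\le\delta_d$, where $\delta_d\to0$ and $\sqrt{\varepsilon_d}/\delta_d\to0$. The grids do not depend on $c$.

If $\varepsilon_d=O(d^2)$, any $\delta_d\to0$ with $\delta_d/d\to\infty$ is allowed.

Fix a neighborhood $V$ of $\bar x$ so small that (6) and (9) hold. Let $\#_d(k,i)$ be the expected number of KT points of SIP$(Y_d,c)$ in $V$ with $\dim L=k$ and index $i$. By Lemma 3, $\#_d(0,0)$ counts the strict local minimizers of order one. Let $\mathcal G$ be the compact space of all linear subspaces of $\mathbb R^n$.

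**Theorem 2** *Let A1, A2 and A3 hold, with arbitrary grids and $d\to0$.*

*(a) For every real $t$,*

$$\sum_{k,i}(-1)^i\,t^k\,\#_d(k,i)\ \longrightarrow\ \frac{\det(tH+S)_T}{|\det W|}.\tag{12}$$

*In particular $\#_d(0,0)\to\det S_T/|\det W|$.*

*(b) Every sequence $d\to0$ has a subsequence for which there is a finite positive measure $\nu$ on $\mathcal G$ such that*

$$\int\det B_L\,d\nu(L)=\det(B+S)_T\qquad\text{for all symmetric }B,\tag{13}$$

*and, for all $k$ and $i$,*

$$\#_d(k,i)\ \longrightarrow\ \frac1{|\det W|}\int_{\{\dim L=k,\ \operatorname{ind}H_L=i\}}|\det H_L|\,d\nu(L).\tag{14}$$

PROOF: Part (a) follows from (b) with $B=tH$, since the limit does not depend on the subsequence.

In (b) we may keep our normalization of $f$. Indeed, multiplying $f$ and $c$ by $\theta>0$ multiplies $H$ and $S$ by $\theta$. Then (13) and (14) are preserved if $\nu$ is multiplied by $\theta^{\dim T-\dim L}$.

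By (6), (9) and A3 there is $R$ such that, for small $d$, the KT points to be counted correspond one-to-one to the solutions $z=\bar z+\delta_d\zeta$ of $G_d(z)=c$ with $\|\zeta\|<R$. We enlarge $R$ so that this ball contains the ellipsoid

$$\Omega=\{\zeta\mid\|DG(\bar z)\zeta\|\le1\}.$$

On the ball consider the rescaled maps

$$\tilde P_d(\zeta)=\frac{P_d(\bar z+\delta_d\zeta)-\bar x}{\delta_d},\qquad\tilde G_d(\zeta)=\frac{G_d(\bar z+\delta_d\zeta)}{\delta_d}.$$

They have bounded Lipschitz constants. By Lemma 1(c), (7), Lemma 2(a) and A3, they converge uniformly to the linear maps $DP(\bar z)$ and $DG(\bar z)$. We regard $L,\Gamma_d,H_d$ as functions of $\zeta$. By Lemma 2(b), $\Gamma_d\to\Gamma$ and $H_d\to H$ uniformly.

Put $\Delta=\det(I+\Gamma+S)_T$. Let $\nu_d$ be the image under $\zeta\mapsto L$ of the measure

$$\frac{\Delta}{\operatorname{vol}\Omega}\cdot\frac{d\zeta}{\det(I+\Gamma_d)_L}\qquad\text{on }\Omega .$$

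The masses are bounded because $\|\Gamma_d\|\le\frac14$. Along a subsequence $\nu_d$ converges weakly to a measure $\nu$.

We now use the following classical fact (see [3, Ch. 8]). If maps $\mathbb R^n\to\mathbb R^n$ with bounded Lipschitz constants converge uniformly on a ball, then their Jacobian determinants converge weak-$*$ in $L^\infty$ to that of the limit. We apply it to

$$\zeta\mapsto\zeta+(B-I-\Gamma)\tilde P_d(\zeta).$$

By Lemma 3(a), Lemma 2(a) and (8) we obtain

$$\int_\Omega\frac{\det(B+\Gamma_d-\Gamma)_L}{\det(I+\Gamma_d)_L}\,d\zeta\ \longrightarrow\ \operatorname{vol}\Omega\cdot\frac{\det(B+S)_T}{\Delta}.$$

Since $\Gamma_d\to\Gamma$ uniformly, this is (13).

Next define $\chi(B,L)=|\det B_L|$ if $\dim L=k$ and $B_L$ has $i$ negative eigenvalues, and $\chi(B,L)=0$ otherwise. This function is continuous, because the index can change only where the determinant vanishes. Let $\kappa_n$ be the volume of the unit ball, and let $\Omega_d=\{\|\zeta\|<R\mid\|\tilde G_d(\zeta)\|\le1\}$. The area formula and (11) give

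$$\#_d(k,i)=\frac1{\kappa_n}\int_{\Omega_d}\frac{\chi(H_d,L)}{\det(I+\Gamma_d)_L}\,d\zeta .$$

The integrand is bounded. By uniform convergence, the symmetric difference of $\Omega_d$ and $\Omega$ has volume tending to zero. Hence

$$\#_d(k,i)=\frac{\operatorname{vol}\Omega}{\kappa_n\Delta}\int\chi(H,L)\,d\nu_d(L)+o(1).$$

Finally $\operatorname{vol}\Omega=\kappa_n\Delta/|\det W|$ by Lemma 2(a), and (14) follows. $\square$

The measure $\nu$ may depend on the grids. We now derive from (13) bounds that do not.

Let $T_0\subset T$ be the kernel of $S_T$, put $s=\dim T-\dim T_0$, and suppose that $H_{T_0}$ is nonsingular. Then $T=T_0\oplus T_1$, where $T_1$ is the $H$-orthogonal complement of $T_0$ in $T$. In a suitable basis the forms $H$ and $S$ on $T$ have the matrices

$$H_{T_0}\oplus\operatorname{diag}(h_1,\dots,h_s)\qquad\text{and}\qquad0\oplus I.$$

With a constant $\Delta_0\ne0$ we thus have

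$$\det(tH+S)_T=\Delta_0\,t^{\dim T_0}\prod_{j=1}^s(1+th_j).\tag{15}$$

By A2 no $h_j$ equals $-1$. Let $e_0=1,e_1,\dots,e_s$ be the elementary symmetric functions of the $h_j$, and put $\Pi=\prod_j|1+h_j|$. We write $\#_d^{\min}$ and $\#_d^{\rm KT}$ for the expected numbers of all local minimizers and of all KT points in $V$.

**Theorem 3** *Let the assumptions of Theorem 2 hold, and let $H_{T_0}$ be nonsingular with index $i_0$.*

*(a) If $i_0>0$, then $\#_d^{\min}\to0$. If $i_0=0$, then*

$$\prod_{j=1}^s\frac1{|1+h_j|}\ \le\ \liminf\#_d^{\min}\ \le\ \limsup\#_d^{\min}\ \le\ \prod_{h_j<0}\frac1{|1+h_j|}.$$

*(b) We have*

$$\frac1\Pi\sum_k|e_k|\ \le\ \liminf\#_d^{\rm KT}\ \le\ \limsup\#_d^{\rm KT}\ \le\ \frac1\Pi\prod_j(1+|h_j|).$$

*In particular $\#_d^{\rm KT}\to1$ if all $h_j\ge0$. Otherwise $\liminf\#_d^{\rm KT}>1$.*

*(c) If all $h_j\le0$, the expected number of KT points of index $i_0+k$ tends to $|e_k|/\Pi$, for $k=0,\dots,s$.*

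PROOF: It suffices to consider a subsequence as in Theorem 2(b). We first locate the support of $\nu$. Let $\pi_L$ be the orthogonal projection onto $L$.

For $w\perp T$ insert $B=I+tww^T$ into (13). Then $\det B_L=1+t\|\pi_Lw\|^2$, while the right side does not depend on $t$. So $L\perp w$ for $\nu$-almost all $L$.

For a unit vector $w\in T_0$ insert $B=I-ww^T$. The right side vanishes, and $\det B_L=1-\|\pi_Lw\|^2\ge0$. So $w\in L$ for $\nu$-almost all $L$.

Thus $\nu$ is concentrated on subspaces with $T_0\subset L\subset T$. These split $H$-orthogonally as $L=T_0\oplus(L\cap T_1)$. Comparing coefficients in (13) for $B=tH$ and in (15), we find

$$\int_{\{\dim L=\dim T_0+k\}}\det H_L\,d\nu=\Delta_0e_k,\qquad|\det W|=|\Delta_0|\,\Pi.\tag{16}$$

Together with (14) this gives the lower bound in (b). For $k=0$ only $L=T_0$ occurs, which gives the lower bound in (a). If $i_0>0$, no $H_L$ is positive definite, so $\#_d^{\min}\to0$. If all $h_j\le0$, every nonsingular $H_L$ in (16) has index $i_0+k$. This proves (c).

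For the upper bounds let $B'$ and $B''$ be symmetric matrices whose forms on $T$, in the basis above, are

$$|H_{T_0}|\oplus\operatorname{diag}(h_j^+)\qquad\text{and}\qquad|H_{T_0}|\oplus\operatorname{diag}(|h_j|).$$

Here $|H_{T_0}|=(H_{T_0}^2)^{1/2}$. Both forms are positive semidefinite, and on $T$ we have $H\preceq B'$ and $\pm H\preceq B''$. Hence $\det H_L\le\det B'_L$ whenever $H_L\succ0$, and $|\det H_L|\le\det B''_L$ for all $L\subset T$. By (13) the two majorants have the integrals

$$|\Delta_0|\prod_j(1+h_j^+)\qquad\text{and}\qquad|\Delta_0|\prod_j(1+|h_j|).$$

Division by $|\det W|$ gives the upper bounds.

If all $h_j\ge0$, both bounds in (b) equal $1$. Otherwise $\sum_ke_kt^k$ has a positive root and so a negative coefficient. Since $e_0=1$, it follows that $\sum_k|e_k|>|\sum_ke_k|=\Pi$. $\square$

**Remark:** For $\psi=\pm\|u\|^2/20$ in (3) we have $T_0=\{0\}$ and $h_j=-1\pm\frac1{10}$. Hence $\#_d^{\min}\to10^s$ for *every* sequence of grids. More generally, if $H_T\preceq0$ and $S_T\succ0$, then (2) is also the limit of the mean number of all local minimizers.

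**Remark:** The upper bounds are sharp for all $h_1,\dots,h_s\ne-1$. Take $\psi=\frac12u^T(I+A)u$ in (3), where $A$ has these eigenvalues, and use cubic grids. The active gridpoints are the vertices of a face of a grid cube. So $\nu$ is concentrated on the coordinate subspaces of $T=\{x_0=0\}$, and (13) with diagonal $B$ gives mass one to each of them. Consequently

$$\#_d^{\min}\to\frac1\Pi\sum_{A_J\succ0}\det A_J,\qquad\#_d^{\rm KT}\to\frac1\Pi\sum_J|\det A_J|,$$

where $A_J$ runs through the principal submatrices, including the empty one. A diagonal $A$ attains both upper bounds.

If $\sum h_j\le0$, we can instead rotate the grid so that all diagonal entries of $A$ are equal, hence nonpositive. Then the lower bound in (a) is attained. So for mixed signs the number of minimizers can depend on the grid. We do not know the best lower bound for mixed signs with $\sum h_j>0$.

**Remark:** Some averaging is needed. For $s=1$, $\psi=-u^2$ and $c=0$, an equidistant grid gives one local minimizer near $0$ if $0$ is a midpoint, and none if $0$ is a gridpoint.

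For almost every objective, no smoothness in $y$ is required.

**Theorem 4** *Let $f$ and $g$ have the regularity stated in A1, and let MFCQ hold at every point of $F$. For almost every $c^0\in\mathbb R^n$ the following is true for the objective $f(x)-(c^0)^Tx$. Let $\bar x$ be a KT point of SIP at which all multipliers give the same matrix $\Gamma$. Then there are a subspace $T$ and a matrix $S\succeq0$, independent of the grids and with $W$ nonsingular, for which Theorems 2 and 3 hold without A2.*

The condition on $\Gamma$ holds if the multipliers are unique or if $g$ is affine in $x$.

PROOF: Let $O$ be the open set of points near which the projection $P$ onto $F$ is single-valued and Lipschitz. For $k\in\mathbb N$ consider the map $z\mapsto\nabla f(P(z))+k(z-P(z))$ on $O$. By Rademacher's theorem and the area formula, almost every $c^0$ has the following property for all $k$. At each preimage of $c^0$, $P$ is differentiable and the map has a nonsingular derivative.

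Fix such a $c^0$ and a KT point $\bar x$, and normalize the objective by a factor $1/k$ with $k$ large. Then $\bar z\in O$ by Lemma 1, and $\bar z$ is a preimage of $c^0$. So $DP(\bar z)$ exists and $DG(\bar z)$ is nonsingular.

Near $\bar z$, $P$ is the gradient of the convex function $\frac12\|z\|^2-\frac12\operatorname{dist}(z,F)^2$. Hence $DP(\bar z)$ is symmetric and positive semidefinite. Let $T$ be its range. Define $S$, vanishing on $T^\perp$, by $DP(\bar z)=(I+\Gamma+S)_T^\dagger$. Then Lemma 2(a) holds, and so does (9).

Choose the discrete multipliers with at most $n$ nonzero terms. Their limits for $d\to0$, $z\to\bar z$ are multipliers at $\bar x$, so $\Gamma_d\to\Gamma$. Nothing else from A2 was used in proving Theorem 2. Finally, (13) gives

$$\det(tI+S)_T=\int t^{\dim L}d\nu>0\qquad\text{for all }t>0 .$$

So $S\succeq0$, and the proof of Theorem 3 applies as well. $\square$

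## 5 Equidistant grids on an interval

We now keep the objective fixed. Let $Y=[0,1]$ and $Y_d=\{0,\tau,2\tau,\dots,1\}$ with $\tau=1/N$. The position of the active indices relative to the grid takes over the role of the random vector $c$.

**A4:** $g$ is of class $C^3$, and $D_yg(\bar x,\cdot)\ne0$ at active endpoints. The interior active indices $\bar y_1,\dots,\bar y_\ell$, $\ell\ge1$, satisfy $\alpha_j:=-D_y^2g(\bar x,\bar y_j)>0$. The numbers $1,\bar y_1,\dots,\bar y_\ell$ are linearly independent over $\mathbb Q$.

With $a_j=D_y\nabla g(\bar x,\bar y_j)$ the shift term is $S=\sum_{j\le\ell}\bar\mu_ja_ja_j^T/\alpha_j$. Let $b_j$ be the projection of $\sqrt{\bar\mu_j/\alpha_j}\,a_j$ onto $T$. For $J\subset\{1,\dots,\ell\}$ put

$$L_J=\{u\in T\mid b_j^Tu=0,\ j\in J\},\qquad\gamma_J=\det(b_j^Tb_k)_{j,k\in J}.$$

For $w\in\mathbb R^\ell$ define $u(w)\in T$ and $M_Jw\in\mathbb R^\ell$ by

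$$(H+S)u(w)+\sum_j\bar\mu_jw_ja_j\perp T,\qquad(M_Jw)_j=\frac{a_j^Tu(w)}{\alpha_j}+\begin{cases}0,&j\in J,\\ w_j,&j\notin J.\end{cases}$$

Finally let $Q=[-\frac12,\frac12]^\ell$ and

$$\Lambda_J(N)=\mathbb Z^\ell+\tfrac12\mathbf 1_J-N(\bar y_1,\dots,\bar y_\ell),$$

where $\mathbf 1_J$ is the indicator vector of $J$.

**Theorem 5** *Let A1, A2 and A4 hold, and let $V$ be small. There is a set $\mathcal N\subset\mathbb N$ of density one with the following properties.*

*(a) For $N\in\mathcal N$, the KT points of SIP$(Y_d)$ in $V$ correspond one-to-one to the pairs $(J,t)$ with $M_J$ nonsingular and $t\in\Lambda_J(N)\cap M_JQ$. The point belonging to $(J,t)$ is*

$$x_d=\bar x+\tau\,u(M_J^{-1}t)+o(\tau).$$

*It is a local minimizer if and only if $H_{L_J}\succ0$.*

*(b) The number of local minimizers in $V$ is bounded on $\mathcal N$. Its average over $N\in\mathcal N$, $N\le N_0$, tends for $N_0\to\infty$ to*

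$$\frac1{|\det W|}\sum_{J:\ H_{L_J}\succ0}\gamma_J\det H_{L_J}.$$

*(c) If $H_{T_0}\succ0$, then local minimizers of SIP$(Y_d)$ converge to $\bar x$ along a set of $N$ of positive density, even if $\bar x$ is a saddle point.*

PROOF: A pair $(J,t)$ with $t\in\Lambda_J(N)$ determines a set of gridpoints, which we call its *pattern*. It consists of the points $\bar y_j+\tau(t_j\pm\frac12)$ for $j\in J$, the points $\bar y_j+\tau t_j$ for $j\notin J$, and the endpoints active at $\bar x$.

*Step 1: Expansion.* Let $t$ and $u$ be bounded as $\tau\to0$, and put $x=\bar x+\tau u$. Suppose that

$$g(x,y)=0\ \text{ on the pattern},\qquad\nabla f(x)+\sum_y\mu_y\nabla g(x,y)=0.\tag{17}$$

Here the $\mu_y$ are bounded real numbers, supported on the pattern, whose sums near each $\bar y_j$ tend to $\bar\mu_j$. Let $\bar y_j+\tau\eta_j$ be their barycenter near $\bar y_j$. Put $\beta_j=a_j^Tu/\alpha_j$ and $w=\eta-\beta$. For bounded $\sigma$,

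$$g(x,\bar y_j+\tau\sigma)=g(x,\bar y_j)+\tau^2\alpha_j\big(\sigma\beta_j-\tfrac12\sigma^2\big)+O(\tau^3).\tag{18}$$

The first equations in (17) therefore give $\operatorname{dist}(u,T)=O(\tau)$ and $\beta_j=t_j+O(\tau)$ for $j\in J$. For $j\notin J$ we have $\eta_j=t_j$. The last equation in (17) shows that the projection of $Hu+\sum_j\bar\mu_j\eta_ja_j$ onto $T$ is $o(1)$. Since $Su=\sum_j\bar\mu_j\beta_ja_j$, we conclude that

$$u=u(w)+o(1),\qquad t=M_Jw+o(1).\tag{19}$$

The function $g(x,\cdot)$ is strictly concave near each interior $\bar y_j$, strictly monotone near active endpoints, and negative elsewhere. So $x$ is feasible exactly if, for each $j\notin J$, the constraint holds at the two neighbors of $\bar y_j+\tau t_j$. By (18) this means $|t_j-\beta_j|\le\frac12$, up to $O(\tau)$. The multipliers are nonnegative exactly if $|\eta_j-t_j|\le\frac12$ for $j\in J$.

Hence a KT point has $\operatorname{dist}(w,Q)=o(1)$. Conversely, if $w$ stays in a compact subset of the interior of $Q$, then for small $\tau$ the point $x$ is a KT point. Its multipliers are positive and its active set is the pattern.

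*Step 2: Every KT point has this form.* Since $\varepsilon_d=O(\tau^2)$, Theorem 1(a) gives $x_d=\bar x+O(\tau)$. By Lemma 2(b) some gridpoint near each $\bar y_j$ is active, and the multipliers are as required in Step 1. Near an active endpoint only the endpoint itself can be active. Near an interior $\bar y_j$, strict concavity allows one active point or two adjacent ones, at distance $O(\tau)$ from $\bar y_j$. So the active set is a pattern with bounded $t$, and $\operatorname{dist}(t,M_JQ)=o(1)$ by Step 1.

*Step 3: Solving (17).* Let $M_J$ be nonsingular. For $j\in J$ replace one of the two constraints by their divided difference, and call its multiplier $\lambda_j$. Then (17) becomes a system of class $C^1$ in the unknowns and in the points of the pattern. When these points coalesce to the $\bar y_j$, it has the solution $(x,\mu,\lambda)=(\bar x,\bar\mu,0)$. Its Jacobian there is $H$ bordered by the vectors $\nabla g(\bar x,\bar y_j)$, $j\le r$, and $a_j$, $j\in J$.

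A kernel vector of this matrix has components $u\in L_J$ and $\lambda$ with $Hu+\sum_{j\in J}\lambda_ja_j\perp T$. Put $w_j=\lambda_j/\bar\mu_j$ for $j\in J$ and $w_j=-a_j^Tu/\alpha_j$ otherwise. Then $u=u(w)$ and $M_Jw=0$. So $w$, $u$ and $\lambda$ vanish, and by A2($\beta$) the Jacobian is nonsingular. In particular the bordering vectors are independent and $H_{L_J}$ is nonsingular.

By the implicit function theorem there is a locally unique solution, at distance $O(\tau)$ from $(\bar x,\bar\mu,0)$. The original multipliers $\lambda_j/\tau$ and $\mu_j-\lambda_j/\tau$ are bounded, so Step 1 applies. The solution is therefore a KT point if $t$ stays in a compact subset of the interior of $M_JQ$. Its active gradients are independent, its tangent space tends to $L_J$, and $H_d\to H$. Hence it is a local minimizer if and only if $H_{L_J}\succ0$.

*Step 4: Counting.* Let $\Sigma$ be the set of $\vartheta\in\mathbb R^\ell/\mathbb Z^\ell$ for which, for some $J$, the set $\mathbb Z^\ell+\frac12\mathbf 1_J-\vartheta$ meets the boundary of $M_JQ$. For singular $M_J$ this boundary is all of $M_JQ$. The set $\Sigma$ is closed and has measure zero.

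By Steps 1 to 3, the correspondence in (a) holds for all large $N$ for which $\vartheta_N=N(\bar y_1,\dots,\bar y_\ell)$ keeps any prescribed positive distance from $\Sigma$. By Weyl's theorem $\vartheta_N$ is equidistributed modulo one. Letting the prescribed distance tend to zero slowly, we obtain a set $\mathcal N$ of density one for which (a) holds.

The number of points of $\Lambda_J(N)$ in $M_JQ$ is a bounded, Riemann integrable function of $\vartheta_N$. Its average over $N$ therefore tends to $\operatorname{vol}(M_JQ)=|\det M_J|$.

To compute this determinant, let $X$ have the columns $b_j$, in orthonormal coordinates of $T$, and let $X_J$ have those with $j\in J$. Put $D_J=I-\operatorname{diag}\mathbf 1_J$. A diagonal scaling shows that $M_J$ is similar to $D_J-X^TW^{-1}X$. Taking Schur complements, we get

$$\det W\det M_J=\det\begin{pmatrix}W&X\\X^T&D_J\end{pmatrix}=\det\begin{pmatrix}H_T+X_JX_J^T&X_J\\X_J^T&0\end{pmatrix}=(-1)^{|J|}\gamma_J\det H_{L_J}.$$

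This proves (b). For (c) choose $J$ such that the $b_j$, $j\in J$, form a basis of the span of all $b_j$. Then $L_J=T_0$ and $\gamma_J>0$, so $M_JQ$ has positive volume. The claim follows from (a) and equidistribution. $\square$

**Remark:** The limit in (b) is the one given by (14) for the measure $\nu=\sum_J\gamma_J\delta_{L_J}$, which satisfies (13). So on equidistant grids the counting law is already seen by refining the grid for one fixed problem.
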